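# Learning Adaptive Multiscale Approximations to Low-Dimensional Sets from Samples with High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Geometric Multi-Resolution Analysis encodes a $d$-dimensional measure $\rho$ in $\mathbb R^D$, $d\ge3$, with $d+1$ coefficients per point and mean squared error $(\log n/n)^\beta$, where $\beta=2s/(2s+d-2)$ and $s$ is a regularity index. This guarantee requires exact samples. We extend it to samples perturbed by centered sub-Gaussian noise of known total size $\sigma$, which may exceed the diameter of the support. Assume that $\rho$ is Ahlfors regular, $s>1$, $D\ge\log n$, and $\sigma^2/D$ is below a suitable negative power of $\log n$. Without knowing $s$, we learn a code of the same sparsity whose error on clean points is $O\big(n^{-\beta}+(\sigma^2/n)^{d\beta/(d+2)}+\sigma^2/D\big)$, with constants independent of $D$. Regularity is needed along a single unknown tree, and no spectral condition is imposed. For $D\ge C\log n$, this rate is minimax over our classes of measures and noise, among unions of at most $e^{cD}$ flats of dimension at most $cD$. Gaussian noise already forces the first two terms.**

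## I. Introduction

Let $\rho$ be a probability measure on a $d$-dimensional set $\mathcal M\subset\mathbb R^D$, with $3\le d<D$. We observe $y_i=x_i+\xi_i$, where the $x_i$ are drawn from $\rho$ and the noise $\xi_i$ has size $\sigma/\sqrt D$ in each direction, hence norm up to about $\sigma$. Our problem is **geometric learning through noise**: from the $y_i$ alone, find a dictionary in which a new clean point $x\sim\rho$ has an accurate representation with $d+1$ coefficients.

For $\sigma=0$, Liao, Maggioni and Vigogna [1, Theorem 1] solve this problem with an adaptive version of Geometric Multi-Resolution Analysis (GMRA) [3]; the proofs appear in [2]. On a class $\mathcal B_s$ of measures with nonuniform regularity, they obtain squared error $(\log n/n)^\beta$, where
$$\beta:=\frac{2s}{2s+d-2}.$$
Their experiments also use noisy training data, and show clean test errors below the noise level. Their theorem does not cover this effect, and the analysis of GMRA in a tube of radius $\sigma$ [4] retains an error term of order $\sigma^2$.

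We prove a version of the theorem for noisy training data, in which that term drops to $\sigma^2/D$, up to a logarithm in general. The other cost of noise is that $n$ is replaced by the effective sample size $\min\{n,(n/\sigma^2)^{d/(d+2)}\}$. Lower bounds show that both costs are unavoidable when $D\ge C\log n$. We assume that $\sigma$ is known and that $\rho$ is Ahlfors regular, which is the hypothesis under which [2] constructs its empirical tree. Our estimator differs from the one in [1], and its tree is itself learned from the noisy data.

Work on manifold fitting treats noise for smooth manifolds of positive reach [5]–[8]. When $\sigma$ is at most of the order of the reach, local averaging produces points at distance roughly $\sigma\sqrt{d/D}$ from the manifold [7]. For isotropic Gaussian noise and fixed $D$, Hausdorff errors quadratic in the noise level are attainable [8], and we do not improve on them in that regime. Our results concern sets that may have corners, self-intersections and rough regions, and they give the joint dependence on $n$, $\sigma$ and $D$.

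## II. Multiscale Geometric Approximations from Noisy Data

We are given $y_i=x_i+\xi_i$ for $1\le i\le 2n$, $n\ge3$. The pairs $(x_i,\xi_i)$ are i.i.d., $x_i\sim\rho$, and
$$\mathbb E\big[e^{\langle u,\xi_i\rangle}\mid x_i\big]\le e^{\tau^2\|u\|^2/2}\quad(u\in\mathbb R^D),\qquad \tau:=\sigma/\sqrt D.\tag{N}$$
This includes the Gaussian noise $N(0,\tau^2I)$ used in the experiments of [1]. It also allows noise that is anisotropic or depends on $x_i$. We take $D\ge\log n$. A smaller $D$ can be padded with zero coordinates, which replaces $\sigma^2$ by $\tau^2\lceil\log n\rceil$.

The support $\mathcal M$ lies in the unit ball and, for a constant $\vartheta\ge1$,
$$\vartheta^{-1}\varepsilon^d\le\rho(B(x,\varepsilon))\le\vartheta\varepsilon^d\qquad(x\in\mathcal M,\ 0<\varepsilon\le1).\tag{R}$$
The loss of a reconstruction map $\widehat{\mathcal P}$ is $\mathcal L:=\int\|x-\widehat{\mathcal P}x\|^2d\rho$, and $\mathrm{MSE}:=\mathbb E\mathcal L$.

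The letters $c,K$ denote positive constants that depend only on $d,\vartheta$ and may change from line to line. Constants in $\lesssim$ may also depend on the parameters $s,\Gamma,\kappa,\nu$ below, but never on $n,D,\sigma$. A flat is an affine subspace, and $h_j:=2^{-j}$.

### A. Trees and model classes

A **tree** is a sequence of nested partitions $\Lambda^0=\{\mathcal M\},\Lambda^1,\dots$ whose cells $C\in\Lambda^j$ satisfy $\operatorname{diam}C\le\vartheta h_j$ and $\rho(C)\ge h_j^d/\vartheta$. By (R), $\rho(C)\le Kh_j^d$, and a ball of radius $qh_j$, $q\ge1$, meets at most $Kq^d$ cells of scale $j$.

Let $F_C$ be a principal $d$-flat of $\rho|_C$, and $\pi_C$ the orthogonal projection onto it. Put
$$e(C):=\int_C\operatorname{dist}^2(x,F_C)\,d\rho,\qquad E_j:=\sum_{C\in\Lambda^j}e(C).$$
A subtree $\mathcal S$ is a finite set of cells closed under taking parents. Its outer leaves are the maximal cells not in $\mathcal S$, and they partition $\mathcal M$. We write $e(\mathcal S)$ for the sum of $e(C)$ over the outer leaves, and $w(\mathcal S):=\sum_jh_j^2\,\#(\mathcal S\cap\Lambda^j)$.

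Fix $\Gamma>0$. A measure satisfying (R) is in the **model class $\mathcal B_s^*$** if, for some tree,
$$\inf_{\mathcal S}\{e(\mathcal S)+u\,w(\mathcal S)\}\le\Gamma u^\beta\qquad(0<u\le1).\tag{1}$$
It is in the **model class $\mathcal A_s^*$** if, for some tree, $E_j\le\Gamma h_j^{2s}$ for all $j$. The estimator does not know the tree.

Every measure in the class $\mathcal B_s$ of [1] that satisfies (R) belongs to $\mathcal B_s^*$, for suitable $\vartheta,\Gamma$. This follows from the dyadic summation of [2], which we recall. For a cell $C$ of scale $j$, let $\Delta_C$ be the $L^2(\rho)$ change in the projection when $C$ is split. Let $\mathcal T_\eta$ be the smallest subtree containing all cells with $\Delta_C\ge h_j\eta$. Membership in $\mathcal B_s$ requires $w(\mathcal T_\eta)\le B_1\eta^{2\beta-2}$, together with the quasi-orthogonality condition $e(\mathcal S)\le B_0\sum_{C\notin\mathcal S}\Delta_C^2$, for constants $B_0,B_1$. Hence
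$$e(\mathcal T_\eta)\le B_0\sum_{l\ge0}4^{-l}\eta^2\,w(\mathcal T_{2^{-l-1}\eta})\lesssim B_0B_1\eta^{2\beta},$$
which gives (1) with $u=\eta^2$. In [1] these conditions must hold for every admissible tree, and the cells must satisfy spectral assumptions.

### B. Learning adaptive approximations through the noise

The construction uses an integer $r=r(d,\vartheta)$ and a constant $\kappa\ge4$. Define
$$h_*:=\max\Big\{n^{-1/d},\ (\sigma^2/n)^{1/(d+2)},\ \tau\sqrt{\log n}\Big\},\qquad h_\circ:=\max\big\{h_*,(\log n/n)^{1/d}\big\},$$
and the scales $L:=\lfloor\log_2(1/h_*)\rfloor$ and $J:=\lfloor\log_2(1/(\kappa h_\circ))\rfloor$. If $J<0$, set $\widehat{\mathcal P}=0$. Otherwise $0\le J\le L$ and
$$nh_J^d\ge\kappa\log n,\qquad nh_J^{d+2}\ge\kappa\sigma^2,\qquad h_J^2\ge\kappa\tau^2\log n,\qquad 2^{(L-J)d}\le(2\kappa)^d\log n.\tag{2}$$

**1. Multiscale nets.** This step uses only $y_{n+1},\dots,y_{2n}$. Let $\mathcal N_0=\{0\}$, and write $a_j(y)$ for a point of $\mathcal N_j$ nearest to $y$. For $j=0,\dots,J-1$, take two unused batches of $n_j:=\lfloor n2^{j-J-2}\rfloor$ observations.

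For $a\in\mathcal N_j$, let $I_a$ be the set of indices in the first batch with $\|a_j(y_i)-a\|\le5h_j$. Let $\Pi_a$ project onto the leading $r$ left singular vectors of $[y_i-a]_{i\in I_a}$, or onto its range if the rank is smaller. Map each point of the second batch to
$$z_i:=a+\Pi_a(y_i-a),\qquad a=a_j(y_i).$$
Let $\mathcal N_{j+1}$ be a maximal $h_{j+1}/2$-separated subset of the $z_i$. The parent of $b\in\mathcal N_{j+1}$ is $a_j(b)$.

**2. Adaptive low-rank fit.** Let $Y=[y_1,\dots,y_n]$. The block $G_a$ of a node $a$ consists of the $i\le n$ for which $a_J(y_i)$ is $a$ or a descendant of $a$. Set
$$j_0:=\min\big(J,\ \min\{j\ge0:nh_j^d\le D\}\big),\qquad\lambda:=\kappa\tau^2(D+nh_{j_0}^d).$$
A partition is admissible if it arises from $\{G_a\}_{a\in\mathcal N_{j_0}}$ by repeatedly replacing a node with its children. We minimize
$$\|Y-M\|_F^2+\lambda\sum_ar_a\tag{3}$$
over admissible partitions, integers $r_a\ge0$, and matrices $M$ whose columns in each block $G_a$ have rank at most $r_a$. We require $r_a\le r$ at scales below $J$, and $r_a\le r2^{(L-J)d}$ at scale $J$. Let $\widehat x_i$ be the projection onto the unit ball of the $i$th column of a minimizer $\widehat M$.

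**3. Sparse encoding.** Independently of the data, choose a uniformly random set $A\subset\{1,\dots,n\}$ of size $n_A:=\lceil\kappa h_J^{-d}\log n\rceil\le n$. The dictionary is $\{\widehat x_i\}_{i\in A}$. Given $x$, list the atoms with $\|a_J(y_i)-a_J(x)\|\le(\vartheta+3)h_J$. Let $\widehat{\mathcal P}x$ be the point nearest to $x$ among the origin and the affine combinations of at most $d+1$ listed atoms. Thus the code is $(d+1)$-sparse, and $\mathcal L\le1$ always.

These steps draw on known ideas. Step 1 combines cover trees [10] with spectral projection before clustering [9], [5]; iterated refinement of local projectors also occurs in [6]. Step 2 joins the rank penalty of [11] to tree pruning [12]. Step 3 fits flats through small random subsets, as in [13], [14].

*Theorem 1:* Let $d\ge3$, $\nu\ge1$ and $D\ge\log n$, and assume (N) and (R). There are $r(d,\vartheta)$ and $\kappa_0(d,\vartheta,\nu)$ such that the following hold for $\kappa\ge\kappa_0$.

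(a) If $\rho\in\mathcal B_s^*$ for some $s>0$, then
$$\mathrm{MSE}\lesssim n^{-\beta}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{d\beta}{d+2}}+\frac{\sigma^2}{D}+\Big(\frac{\sigma^2\log n}{D}\Big)^{\frac{d\beta}{2}}.\tag{4}$$
With probability at least $1-Kn^{-\nu}$, the loss $\mathcal L$ obeys the same bound with $n^{-\beta}$ replaced by $(\log n/n)^\beta$.

(b) If $\rho\in\mathcal A_s^*$ for some $s\ge1$, then
$$\mathrm{MSE}\lesssim n^{-\frac{2s}d}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+d}}+\frac{\sigma^2}{D}+\Big(\frac{\sigma^2\log n}{D}\Big)^{s}+n^{-\nu}.\tag{5}$$

A lower bound must limit the size of the output, since sufficiently many flats approximate the whole unit ball.

*Theorem 2:* Let $d\ge3$ and $s\ge1$. There are an absolute constant $c_0>0$ and a constant $C_0(d)$ with the following property. Suppose $\vartheta,\Gamma,D\ge C_0$ and $\sigma^2\le\min(n,D)$. Let $\widehat F$ be any estimator, possibly randomized, whose values are unions of at most $e^{c_0D}$ flats of dimension at most $c_0D$. Then
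$$\sup\ \mathbb E\int\operatorname{dist}^2(x,\widehat F)\,d\rho\gtrsim n^{-\beta}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{d\beta}{d+2}}+\frac{\sigma^2}{D},$$
where the supremum is over $\rho\in\mathcal B_s^*$ and noise satisfying (N). Over $\mathcal A_s^*$, the same holds with the first three terms of (5). If the noise is restricted to $N(0,\tau^2I)$, both bounds hold with their first two terms.

We make three comments.

(i) For $\sigma=0$, the probability bound in Theorem 1(a) is that of [1, Theorem 1]. The estimator uses neither $s$ nor $\Gamma$.

(ii) For $D\ge C(d)\log n$, our estimator is among those covered by Theorem 2. If also $s>1$ and $\sigma^2/D\le(\log n)^{-d\beta/(d\beta-2)}$, the last term of (4) is at most the third. In this range (4) is minimax up to constants. Without the restriction on $\sigma^2/D$, the gap is at most a factor $\log n$, for every $s\ge1$.

(iii) The lower bound $\sigma^2/D$ uses noise that depends on $x$. We do not claim that this term is necessary for isotropic Gaussian noise.

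**Computational complexity.** We count a rank-$k$ truncated SVD of a $D\times m$ matrix as $O(kDm)$ operations. By Lemmas 1 and 2 below, with high probability $a_{j+1}(y_i)$ is among the $O(1)$ centers within $3h_j$ of $a_j(y_i)$. Nearest centers and neighbor lists are therefore found by descending the tree. Problem (3) is solved from the leaves upward, with SVDs of rank $O(\log n)$ at scale $J$ and of rank $r$ elsewhere. Training thus costs $O(Dn\log n)$, the same order in $n$ and $D$ as in [1]. With high probability each list in Step 3 has $O(\log n)$ atoms. After storing the inner products of nearby atoms, encoding a point of $\mathcal M$ costs $O(D\log n+\log^{d+1}n)$.

## III. Proof of the Upper Bounds

If $J<0$, then $h_*\gtrsim1$, so all the asserted bounds are $\gtrsim1$ and follow from $\mathcal L\le1$. Assume $J\ge0$. We first fix $r$ large in terms of $d,\vartheta$, and then take $\kappa$ large.

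### A. Multiscale nets

Call $\mathcal N_j$ a *net* if the balls $B(a,h_j)$, $a\in\mathcal N_j$, cover $\mathcal M$ and, when $j\ge1$, its points are $h_j/2$-separated and within $h_j/8$ of $\mathcal M$. Their nearest points on $\mathcal M$ are then $h_j/4$-separated. By (R), $\#\mathcal N_j\le Kh_j^{-d}$, and a ball of radius $qh_j$, $q\ge1$, contains at most $Kq^d$ centers. Set $\delta:=1/100$ and $t:=\tau\sqrt{2(\nu+4)\log n}$.

*Lemma 1:* Fix a net $\mathcal N_j$, $j\le J$, and a set $\mathcal U$ of at most $n^2$ unit vectors. Draw $n'\le n$ new observations, where $m:=n'h_j^d\ge(\kappa/8)\log n$. With probability at least $1-Kn^{-\nu-1}$:

(i) each ball $B(x,\delta h_j)$, $x\in\mathcal M$, contains at least $cm$ of the $x_i$, and each ball $B(a,7h_j)$, $a\in\mathcal N_j$, contains at most $Km$;

(ii) for each $a\in\mathcal N_j$, the matrix $[\xi_i:x_i\in B(a,7h_j)]$ has squared operator norm at most $K\tau^2(D+m)$;

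(iii) $|\langle u,\xi_i\rangle|\le t$ for all $i$ and all $u\in\mathcal U$;

(iv) $\|x_i-a_j(y_i)\|\le2h_j$ for all $i$.

*Proof:* For (i), apply Chernoff's inequality to the balls of radius $\delta h_j/2$ around a maximal $\delta h_j/2$-separated subset of $\mathcal M$, and to the balls $B(a,7h_j)$. There are at most $Kh_j^{-d}\le n$ of them, by (2).

For (ii), condition on the $x_i$. If the matrix $\Xi$ in question has $k$ columns, then $\langle u,\Xi v\rangle$ is sub-Gaussian with variance proxy $\tau^2$ for all unit $u,v$. Using $1/4$-nets of the two spheres gives
$$\mathbb P\big\{\|\Xi\|^2>8\tau^2\big((D+k)\log9+m\big)\big\}\le e^{-m}.$$
Now use $k\le Km$ and a union bound over $a$.

A union bound proves (iii), even after adding to $\mathcal U$ the directions $(a-b)/\|a-b\|$ for distinct $a,b\in\mathcal N_j$. For (iv), take $a=a_j(y_i)$ and $b=a_j(x_i)$. Expanding $\|y_i-a\|^2\le\|y_i-b\|^2$ gives
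$$\|x_i-a\|^2-\|x_i-b\|^2\le2\langle\xi_i,a-b\rangle\le2t\big(\|x_i-a\|+\|x_i-b\|\big).$$
Thus $\|x_i-a\|\le h_j+2t\le2h_j$, by (2). ∎

The bound in (ii) passes to every subset of the columns. We may therefore select columns using the noisy data, without conditioning on the selection.

*Lemma 2:* With probability at least $1-Kn^{-\nu}$, all of $\mathcal N_0,\dots,\mathcal N_J$ are nets.

*Proof:* The set $\mathcal N_0$ is a net. Suppose $\mathcal N_j$ is one, and condition on the earlier batches. We have $m=n_jh_j^d\ge nh_J^d/8$. Hence Lemma 1 applies, and $\tau^2(D+m)\le9mh_j^2/\kappa$ by (2).

For the first batch, (iv) gives
$$\{i:\|x_i-a\|\le3h_j\}\subset I_a\subset\{i:\|x_i-a\|\le7h_j\}.$$
Let $X_a=[x_i-a]_{i\in I_a}$ and $\Xi_a=[\xi_i]_{i\in I_a}$. The $(r+1)$st singular value satisfies $s_{r+1}^2(X_a)\le\|X_a\|_F^2/r\le Kmh_j^2/r$. By Weyl's inequality and (ii),
$$\|(I-\Pi_a)X_a\|^2\le\big(s_{r+1}(X_a)+2\|\Xi_a\|\big)^2\le Kmh_j^2(r^{-1}+\kappa^{-1}).$$

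Take $x\in\mathcal M\cap B(a,2h_j)$. At least $cm$ clean points of the batch lie in $B(x,\delta h_j)$, and their indices belong to $I_a$. Their mean equals $a+X_av$ with $\|v\|^2\le1/(cm)$. For large $r$ and $\kappa$ it follows that
$$\|(I-\Pi_a)(x-a)\|\le\delta h_j+Kh_j(r^{-1}+\kappa^{-1})^{1/2}\le2\delta h_j.$$

Now condition on the first batch and apply Lemma 1 to the second, with $\mathcal U$ consisting of orthonormal bases of the ranges of the $\Pi_a$. By (iii), (iv) and (2),
$$\|z_i-x_i\|\le2\delta h_j+\sqrt r\,t\le3\delta h_j\le h_{j+1}/8.$$
By (i) and maximality, every point of $\mathcal M$ is within $4\delta h_j+h_j/4\le h_{j+1}$ of $\mathcal N_{j+1}$. So $\mathcal N_{j+1}$ is a net. A union bound over $j$ concludes the proof. ∎

### B. Denoising the sample

Let $\Omega$ be the event that Lemma 2 holds and that the conclusions of Lemma 1 hold for $y_1,\dots,y_n$ at scales $j_0$ and $J$. It has probability at least $1-Kn^{-\nu}$. Write $\zeta_i:=\|\widehat x_i-x_i\|$.

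*Lemma 3:* Let $\mathcal S$ be a subtree of any tree, with all its cells of scale less than $L$. Let $C_i$ be the outer leaf containing $x_i$. On $\Omega$,
$$\frac1n\sum_{i\le n}\zeta_i^2\lesssim\frac1n\sum_{i\le n}\operatorname{dist}^2(x_i,F_{C_i})+\frac{\sigma^2}n(1+\#\mathcal S)+\tau^2.\tag{6}$$

*Proof:* A center of scale $l+1$ is within $2h_l$ of its parent. Together with (iv), this shows that $x_i\in B(a,4h_j)$ whenever $a\in\mathcal N_j$ and $i\in G_a$.

We first show that $M^*:=[\pi_{C_i}x_i]_{i\le n}$ is a competitor in (3). Starting at scale $j_0$, split a node $a$ of scale $j<J$ exactly when $B(a,4h_j)$ meets a cell of $\mathcal S\cap\Lambda^j$. For a final node $a$ of scale $j$, let $k_a$ be the number of outer leaves meeting $B(a,4h_j)$. The corresponding block of $M^*$ has rank at most $r_a^*:=(d+1)k_a$.

If $j<J$, each scale-$j$ cell meeting the ball lies in a single outer leaf, so $k_a\le K$. If $j=J$, counting cells of scale $L$ gives $k_a\le K2^{(L-J)d}$. The rank constraints therefore hold for large $r$.

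Each cell of $\mathcal S$ causes at most $K$ splits, and each split creates at most $K$ nodes. Outer leaves of scale at most $J$ contribute at most $K$ to each $k_a$. Each finer outer leaf is counted in at most $K$ of the $k_a$, and there are at most $K\#\mathcal S$ such leaves. Consequently
$$k^*:=\sum_ar_a^*\le K\big(h_{j_0}^{-d}+\#\mathcal S\big).$$

Next we apply the argument of [11] blockwise. Write $Y=X+\Xi$, and let $\widehat k$ be the value of $\sum r_a$ at the minimizer. By (ii), on each block of scale $j_0$ the squared operator norm of $\Xi$ is at most $\lambda/4$. The ranks of $\widehat M-M^*$ on these blocks sum to at most $\widehat k+k^*$. Trace duality and Cauchy–Schwarz give
$$2\langle\Xi,\widehat M-M^*\rangle\le\sqrt{\lambda(\widehat k+k^*)}\,\|\widehat M-M^*\|_F\le\lambda(\widehat k+k^*)+\tfrac12\|\widehat M-X\|_F^2+\tfrac12\|M^*-X\|_F^2.$$
Minimality in (3) gives
$$\|\widehat M-X\|_F^2+\lambda\widehat k\le\|M^*-X\|_F^2+\lambda k^*+2\langle\Xi,\widehat M-M^*\rangle.$$
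Projection onto the unit ball does not increase the error, so
$$\sum_i\zeta_i^2\le\|\widehat M-X\|_F^2\le3\|M^*-X\|_F^2+4\lambda k^*.$$

It remains to bound $\lambda k^*$. The definition of $j_0$ gives $Dh_{j_0}^{-d}\le D+2^dn$ and $nh_{j_0}^d\le D+nh_J^d$. Therefore
$$\frac{\lambda k^*}{n}\lesssim\tau^2+\frac{\sigma^2}n(1+\#\mathcal S)+\tau^2h_J^d\,\#\mathcal S.$$
If $h_\circ=h_*$, then $\#\mathcal S\le Kh_L^{-d}\lesssim h_J^{-d}$, and the last term is $\lesssim\tau^2$. Otherwise $nh_J^d\lesssim\log n\le D$, and it is $\lesssim\sigma^2\#\mathcal S/n$. ∎

### C. From denoised samples to sparse codes

Lemma 3 controls the $\zeta_i$ only on average. To use it, we need representations with bounded coefficients that spread their weight evenly over the atoms.

Call a tuple $(u_0,\dots,u_d)$ of points of a cell $C$ *stable* if, for every $x\in C$, we can write $\pi_Cx=\sum_l\alpha_l\pi_Cu_l$ with $\sum_l\alpha_l=1$ and $|\alpha_l|\le K_1$. The constant $K_1(d,\vartheta)$ is fixed in the next proof.

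*Lemma 4:* In every cell $C$, a tuple of independent points with law $\rho(\cdot\mid C)$ is stable with probability at least $c$.

*Proof:* Let $C$ have scale $j$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its conditional covariance. For $\varepsilon\le1$, the points of $C$ within $\varepsilon h_j$ of a given $(d-1)$-flat are covered by $K\varepsilon^{1-d}$ balls of radius $2\varepsilon h_j$. Their conditional mass is thus at most $K\varepsilon$. Taking $\varepsilon$ small shows that $\sum_{l\ge d}\mu_l\ge c_1h_j^2$, with $c_1(d,\vartheta)\in(0,1)$.

By (R), $C$ is also covered by $q\le K\varepsilon^{-d}$ balls of radius $\varepsilon h_j$. Projecting onto the affine span of their centers gives $\sum_{l>q}\mu_l\le\varepsilon^2h_j^2$. The choice $\varepsilon^2=c_1/2$ yields $q\mu_d\ge c_1h_j^2/2$, so $\mu_d\ge ch_j^2$.

Let $\psi(x)\in\mathbb R^{d+1}$ consist of the entry $1$ followed by the first $d$ centered principal coordinates of $x$, divided by $h_j$. Then $\|\psi\|\le K$ on $C$. Expanding the determinant and using independence,
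$$\mathbb E\det[\psi(u_0),\dots,\psi(u_d)]^2=(d+1)!\,\det\mathbb E\psi\psi^T=(d+1)!\prod_{l\le d}\frac{\mu_l}{h_j^2}\ge c.$$
The determinant is bounded by $K$, so its absolute value is at least $c$ with probability at least $c$. On that event, Cramer's rule gives stability with some $K_1(d,\vartheta)$. ∎

*Proposition 1:* For every tree and every subtree $\mathcal S$ whose cells have scale less than $L$,
$$\mathrm{MSE}\lesssim e(\mathcal S)+\frac{\sigma^2}n(1+\#\mathcal S)+\tau^2+\sum_{j=J}^Le^{-c'2^{(L-j)d}}E_j+n^{-\nu},\tag{7}$$
where $c'=c'(d,\vartheta,\kappa)>0$.

*Proof:* The points $(x_i)_{i\in A}$ are i.i.d. with law $\rho$. Call a cell $C$ *good* if those lying in $C$ contain at least $c_2n_A\rho(C)$ disjoint stable tuples, and *bad* otherwise. Deleting a point cannot make a bad cell good.

For small $c_2(d,\vartheta)$ and $C\in\Lambda^j$, we claim that
$$\mathbb P\{C\text{ is bad after one prescribed index of }A\text{ is deleted}\}\le2e^{-cn_Ah_j^d}.\tag{8}$$
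Indeed, Chernoff's inequality gives at least $n_A\rho(C)/4$ remaining points in $C$, except with probability $e^{-n_A\rho(C)/16}$. Given their number, these points are i.i.d. with law $\rho(\cdot\mid C)$. Group them consecutively into tuples, and apply Lemma 4 and Chernoff's inequality again. This proves (8) when $n_A\rho(C)\ge8(d+1)$. Otherwise (8) is trivial for small $c$.

Work on $\Omega$, and let $C$ be a good cell of scale at least $J$. If $x,x_i\in C$ and $i\in A$, then $\|a_J(y_i)-a_J(x)\|\le2h_J+\vartheta h_J+h_J$, so $\widehat x_i$ is listed for $x$. For a stable tuple with index set $T$, comparison with $\sum_{i\in T}\alpha_i\widehat x_i$ gives
$$\|x-\widehat{\mathcal P}x\|\le\operatorname{dist}(x,F_C)+K_1\sum_{i\in T}\big(\operatorname{dist}(x_i,F_C)+\zeta_i\big).$$
Square this, average over the disjoint stable tuples, and integrate over $C$. We obtain
$$\int_C\|x-\widehat{\mathcal P}x\|^2d\rho\le K\Big(e(C)+\widehat e(C)+\frac1{n_A}\sum_{i\in A:\,x_i\in C}\zeta_i^2\Big),\tag{9}$$
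where $\widehat e(C):=n_A^{-1}\sum_{i\in A:\,x_i\in C}\operatorname{dist}^2(x_i,F_C)$.

Since $n_Ah_J^d\ge\kappa\log n$, (8) shows that all cells of scale $J$ are good with probability at least $1-Kn^{-\nu}$. On this event, start from $\Lambda^J$ and split a cell whenever its scale is less than $L$ and all its children are good. This produces a partition into good cells. Sum (9) over it. Each $\zeta_i^2$, $i\in A$, occurs exactly once.

Because $A$ is independent of the data,
$$\mathbb E\Big[\mathbf 1_\Omega\,\frac1{n_A}\sum_{i\in A}\zeta_i^2\Big]=\mathbb E\Big[\mathbf 1_\Omega\,\frac1n\sum_{i\le n}\zeta_i^2\Big].$$
By Lemma 3, this is bounded by a constant times the first three terms of (7).

A cell $C$ of scale $j<L$ belongs to the partition only on the event $H_C$ that it has a bad child. For each $i\in A$, $H_C$ is contained in the corresponding event with $x_i$ deleted, which is independent of $x_i$. Thus (8) gives
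$$\mathbb E\big[\mathbf 1_{H_C}\big(e(C)+\widehat e(C)\big)\big]\le Ke^{-cn_Ah_j^d}\,e(C).$$
Cells of scale $L$ contribute at most $2E_L$ in expectation. By (2), $n_Ah_j^d\ge\kappa(2\kappa)^{-d}2^{(L-j)d}$, so these contributions give the sum in (7). On the exceptional events we use $\mathcal L\le1$. ∎

### D. Proof of Theorem 1

(a) Fix $l\ge0$ and put $u=h_l^d$. By (1), some $\mathcal S$ has $e(\mathcal S)+uw(\mathcal S)\le2\Gamma u^\beta$. Remove its cells of scale at least $l$, obtaining $\mathcal S_l$. The new outer leaves are the cells of $\mathcal S\cap\Lambda^l$, and each has $e(C)\le Kuh_l^2$. Also $h_l^2\,\#\mathcal S_l\le w(\mathcal S)$. Since refinement does not increase the error,
$$E_l\le e(\mathcal S_l)\lesssim h_l^{d\beta},\qquad h_l^{d+2}\,\#\mathcal S_l\lesssim h_l^{d\beta}.\tag{10}$$
Use $\mathcal S_L$ in (7), and note that $\sigma^2/n\le h_L^{d+2}$ and $\beta<1\le\nu$. The sum over $j$ is $\lesssim h_L^{d\beta}$ by (10). We conclude that $\mathrm{MSE}\lesssim h_*^{d\beta}+\tau^2$, which is (4).

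For the probability bound, sum (9) over $\Lambda^J$, and use (6) with $\mathcal S_L$. Three averages remain to be controlled:
$$\sum_{C\in\Lambda^J}\widehat e(C),\qquad\frac1n\sum_{i\le n}\operatorname{dist}^2(x_i,F_{C_i}),\qquad\frac1{n_A}\sum_{i\in A}\zeta_i^2.$$
Each is an average of terms in $[0,4]$. The first two are i.i.d. averages with means $E_J$ and $e(\mathcal S_L)$. Given the data, the third is a sample without replacement with mean $n^{-1}\sum_i\zeta_i^2$, and Chernoff bounds apply to it as well [15]. With probability at least $1-3n^{-\nu}$, each average is therefore at most twice its mean plus $O(\log n/n_A)$. Since $\log n/n_A\le h_J^d\le h_J^{d\beta}$, (10) gives $\mathcal L\lesssim h_\circ^{d\beta}+\tau^2$, as asserted.

(b) Put $h:=\max\{h_*,(\sigma^2/n)^{1/(2s+d)}\}\le1$ and $l:=\lfloor\log_2(1/h)\rfloor\le L$. Let $\mathcal S$ consist of all cells of scale less than $l$. Then $e(\mathcal S)=E_l\lesssim h^{2s}$ and
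$$\frac{\sigma^2}n(1+\#\mathcal S)\lesssim\frac{\sigma^2}nh^{-d}\le h^{2s}.$$
The sum in (7) is $\lesssim h_L^{2s}\lesssim h^{2s}$. Since $s\ge1$ and $\sigma^2\le n$, we have $(\sigma^2/n)^{1/(d+2)}\le(\sigma^2/n)^{1/(2s+d)}$, and (5) follows. ∎

## IV. Proof of the Lower Bounds

Constants in this section depend only on $d$ and $s$. Let $U$ be uniform on the unit sphere of $\{0\}\times\mathbb R^{D-d}$.

*Lemma 5:* If $c_0$ is a small absolute constant and $D\ge C_0(d)$, then every fixed union $F$ as in Theorem 2 satisfies
$$\mathbb P\{\operatorname{dist}(z+bU,F)\le b/2\}\le e^{-c_0D}\qquad(z\in\mathbb R^D,\ b>0).$$

*Proof:* For one flat $F'$ of the union, let $\Pi$ project onto the linear span of $F'-z$. Then $\mathbb E\|\Pi U\|^2\le(c_0D+1)/(D-d)\le1/4$. The event $\operatorname{dist}(z+bU,F')\le b/2$ forces $\|\Pi U\|\ge\sqrt3/2$. By concentration of Lipschitz functions on the sphere [16], this has probability at most $e^{-2c_0D}$. Take a union bound over the flats. ∎

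### A. Bumps in unknown directions

Let $Q=[0,\ell]^d\times\{0\}$ with $\ell=1/(2\sqrt d)$, and let $h=2^{-l}$. Order the dyadic subcubes of side $\ell h$ so that those inside any larger dyadic cube are consecutive. Let $Q_1,\dots,Q_N$ be the first $N$.

We use the Kuhn triangulations of $Q$. The one of mesh $\varepsilon=\ell2^{-j}$ is cut out by the hyperplanes $v_i\in\varepsilon\mathbb Z$ and $v_i-v_{i'}\in\varepsilon\mathbb Z$, so these triangulations are nested. Let $\phi_k$ be the piecewise affine hat function of height $1/2$ at the center of $Q_k$, for mesh $\ell h/2$. It is supported in $Q_k$, and its mean square over $Q$ is $\asymp h^d$.

Take $0<b\le h$ and independent copies $U_k$ of $U$. Given the $U_k$, let $\rho$ be the law of
$$v+b\sum_{k\le N}\phi_k(v)U_k,\qquad v\text{ uniform on }Q.$$
Its support is a graph in the unit ball, with Lipschitz constant bounded in terms of $d$. Hence (R) holds for $\vartheta\ge C_0$, and the lifted simplices of mesh $\ell2^{-j}$, $j\ge1$, form a tree. For this tree, $E_j\le Nh^db^2$ for all $j$, and $E_j=0$ for $j>l$.

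**Membership in the classes.** The choice $b=h^s$, $N=h^{-d}$ gives $\rho\in\mathcal A_s^*$ at once.

For $\mathcal B_s^*$, take $b=h$ and $N=\lceil h^{d\beta-d-2}\rceil$. Since $s\ge1$ gives $d\beta\ge2$, we have $N\le h^{-d}$. If $u\ge h^d$, the empty subtree verifies (1), because $E_0\le2h^{d\beta}$. If $u<h^d$, let $\mathcal S$ consist of the cells of each scale $j\le l$ whose dyadic cube of side $\ell2^{-j}$ contains some $Q_k$. Then $e(\mathcal S)=0$. By our ordering, and since $d\ge3$,
$$w(\mathcal S)\le d!\sum_{j\le l}4^{-j}\big(1+N2^{-(l-j)d}\big)\lesssim1+Nh^2\lesssim h^{d(\beta-1)}\le u^{\beta-1},$$
with constants depending only on $d$. So (1) holds for $\Gamma\ge C_0$.

**The directions cannot be learned.** Let the noise be $N(0,\tau^2I)$. Fix $k$ and condition on the other directions. Let $P$ be the joint law of $U_k$ and the data. Let $P_0$ be their joint law when the $k$th bump is omitted in generating the data, so that $\widehat F$ is independent of $U_k$ under $P_0$. Using the same latent points $v_i$ under both laws, we get
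$$\mathrm{TV}(P,P_0)\le2nh^d,\qquad\mathrm{KL}(P\|P_0)\le nh^db^2D/\sigma^2,$$
the second bound for $\sigma>0$.

Fix $v$ with $\phi_k(v)>0$, and let $H$ be the event
$$\operatorname{dist}\big(v+b\phi_k(v)U_k,\widehat F\big)\le b\phi_k(v)/2.$$
Lemma 5 gives $P_0(H)\le e^{-c_0D}$. We also have the standard inequalities
$$P(H)\le P_0(H)+\mathrm{TV}(P,P_0),\qquad P(H)\log\frac1{P_0(H)}\le\mathrm{KL}(P\|P_0)+\log2.$$
For $D\ge C_0$, they show that $P(H)\le1/2$ whenever
$$nh^d\le1/8\qquad\text{or}\qquad nh^db^2\le c_0\sigma^2/4.\tag{11}$$

Integrate over $v$ and sum over $k$. Under (11), the risk averaged over the directions is $\gtrsim Nh^db^2$. This quantity is at least $h^{d\beta}$ for $\mathcal B_s^*$, and equals $h^{2s}$ for $\mathcal A_s^*$.

The largest dyadic $h\le1$ meeting the first condition in (11) is $\asymp n^{-1/d}$. For $0<\sigma^2\le n$, the largest meeting the second is $\asymp(\sigma^2/n)^{1/(d+2)}$ for $\mathcal B_s^*$, and $\asymp(\sigma^2/n)^{1/(2s+d)}$ for $\mathcal A_s^*$. This proves the first two terms of both lower bounds.

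### B. Two sheets hidden by the noise

Suppose $0<\tau\le1$. Let $v$ be uniform on $Q$ and let $G$ be standard Gaussian in $\{0\}\times\mathbb R^{D-d}$, independent of each other and of $U$. Given $U$, generate each sample by
$$y=v+\frac\tau2G,\qquad x=v+\frac{\tau}{\sqrt{2\pi}}\operatorname{sign}\langle G,U\rangle\,U.$$
The law of $x$ is uniform on two parallel cubes in the unit ball, and it satisfies (R). Subdividing each cube dyadically gives a tree with $E_j=0$ for $j\ge1$. This law therefore belongs to both model classes.

Given $x$, the component of $y-x$ along $U$ is $\pm\frac\tau2(|g|-\mathbb E|g|)$, with $g$ standard normal. The other components are independent centered Gaussians of variance at most $\tau^2/4$. Gaussian concentration for the $1$-Lipschitz function $|g|$ [16] shows that (N) holds.

The observations are independent of $U$. Lemma 5 therefore gives an average risk $\gtrsim\tau^2=\sigma^2/D$. The maximum of the three lower bounds is at least a third of their sum, which completes the proof of Theorem 2. ∎

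## V. Examples

**Smooth manifolds.** The normalized volume measure on a closed $C^2$ manifold in the unit ball satisfies (R) and admits a tree [17]. Comparison with tangent planes gives $E_j\lesssim2^{-4j}$, so Theorem 1(b) applies with $s=2$. For instance, take $D=n$ and Gaussian noise with $\sigma=n^{1/4}$. The typical distance from an observation to $\mathcal M$ then tends to infinity, while $\mathrm{MSE}\lesssim n^{-2/(d+4)}$.

**The Z manifold.** For $d>3$, [1] places this set in $\mathcal B_s$ with $s=3(d-2)/(2(d-3))$. A tree whose cells respect its two creases has $E_j=0$ for $j\ge1$. After rescaling into the unit ball, its volume measure thus belongs to $\mathcal B_s^*$ for every $s$. The estimator benefits from this tree without being told where the creases are.

**When noise starts to matter.** On $\mathcal B_s^*$, the second term of (4) overtakes the first at $\sigma\asymp n^{-1/d}$, the typical spacing of the clean sample. On $\mathcal A_s^*$, the corresponding transition occurs at $\sigma\asymp n^{-s/d}$. By Theorem 2, the noiseless rates cannot persist beyond these levels for the estimators considered there, even when the noise is Gaussian.
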